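# On Event-Triggered Extremum Seeking without Persistent Excitation: A Random-Grid Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exploration in extremum seeking, and not only the set-point update, can be event-triggered. The plant is a static map whose cost drifts at bounded speed, has an unknown and varying optimal value, and is smooth and strongly convex, or more generally satisfies a secant inequality. We show that a deterministic controller that tracks all such costs must excite the plant forever on some cost that has stopped changing. A single random draw removes this requirement, provided that the drift is independent of the draw. Our hybrid controller rests on a randomly shifted grid and probes only after the output has changed by an amount of order $\rho$. It has a global dwell time, tolerates noise of size $\rho$, and changes the input finitely often whenever the cost has finite variation. When it is tuned for a small accuracy $\varepsilon$, at least a constant times $\sqrt\rho$, its error exceeds $D\geq\varepsilon$ with probability $O(\rho/(\varepsilon D))$ at each time after a finite transient, uniformly over the infinite horizon. A converse theorem shows that this tail is optimal. For fixed dimension and conditioning, and small errors, these results determine the trade-off between accuracy and input changes up to constant factors.

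## I. INTRODUCTION

Extremum seeking (ES) steers a plant to the minimizer of an unknown cost using only measured values of that cost. Its stability theory is well developed [1]–[3], and its applications are surveyed in [4]. A principal reason for leaving an ES loop running is that the minimizer moves. The loop notices this motion by perturbing the input continually, which wears actuators even while nothing in the plant is changing.

Event-triggered control aims to spend resources only when measurements call for it [5], [6]. The input is held until a monitored signal crosses a threshold, and the closed loop is a hybrid system [7].

Event-triggered ES has been developed in [8]–[10] and, through averaging for hybrid systems, by Abdelgalil and Poveda [11]. In these designs the events govern the adaptation, while the dither runs permanently. The authors of [11] identify the coupling of exploration and exploitation as a central design difficulty, and they observe a trade-off between accuracy and sampling rate. Other designs let the dither amplitude vanish, using knowledge of the optimal value [12] or time-varying gains [13]. Turning the perturbation down and re-engaging it after a disturbance has been proposed for photovoltaic systems [14], and online direct search probes continually [15]. We know of no design that stops probing altogether and is guaranteed to track a general drift with unknown optimal value.

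There is a reason for this gap. A cost can tilt about a hyperplane through the held input, so that the minimizer leaves while the output stays constant. Holding a random input defeats one such tilt with high probability, but this is not enough over an infinite horizon. A run that lands in a blind spot stays there, while every other run is disturbed and tries again. In fact, a rule that draws a fresh random offset at each event can fail with probability one (Example 1).

In this paper we show that exploration can nevertheless be event-triggered, and we determine at what price. We consider static maps whose costs have Lipschitz gradients, satisfy a secant inequality, and drift at bounded speed independently of the controller's randomness. The contributions are as follows.

1. We bound the volume of *all* blind spots that an arbitrarily long history of costs can maintain at once. Up to a constant, it is the volume produced by a single tilt (Theorem 1).
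2. We give a controller that draws one random vector, once, and needs no probing while the output is constant. Its error bound does not deteriorate with time (Theorem 2).
3. We prove that deterministic controllers need persistent excitation (Theorem 3), and that no randomized controller improves the order of our error bound (Theorem 4). This yields the optimal trade-off for small errors (Corollary 2).

Optimality is always meant for fixed dimension and conditioning. Our constants grow at least exponentially with the dimension.

Several ingredients are borrowed. Kalai and Vempala [16] used a randomly shifted grid, drawn once, to reduce switching in online optimization with full information. Searching on a lattice is classical [17]. Detecting a discrepancy through a random test underlies identity testing [18] and watermarking [19]. Masking information by a random offset of the cost is a standard device in lower bounds for bandits with switching costs [20].

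Section II states the model, and Section III proves the geometric result. Section IV contains the controller and the converse theorems. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$, and $\operatorname{vol}$ for Lebesgue measure. The letters $C$ and $c$ denote positive constants that depend only on $n$ and on the constant $L$ introduced below. We use the convention $v/0=\infty$.

### B. Time-Varying Costs

A *path* is a family $(\phi_t)_{t\geq0}$ of $\mathcal C^1$ functions $\phi_t:\mathbb R^n\to\mathbb R$. It is *admissible* if it satisfies the following two assumptions, with known constants $L\geq1$ and $v>0$.

**Assumption 1.** For each $t$ there is a point $\theta_t$ such that, for all $u,u'$,
$$
\langle\nabla\phi_t(u),u-\theta_t\rangle\geq\|u-\theta_t\|^2,\qquad 
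\|\nabla\phi_t(u)-\nabla\phi_t(u')\|\leq L\|u-u'\|. \tag{1}
$$

After scaling, this covers the strongly convex costs of [11]. It also allows nonconvex costs.

**Assumption 2.** The value $m_t:=\phi_t(\theta_t)$ is continuous in $t$. There is a nondecreasing $v$-Lipschitz function $P$, with $P(0)=0$, such that for all $s\leq t$ and all $u$,
$$
\|\nabla\phi_t(u)-\nabla\phi_s(u)\|\leq\big(P(t)-P(s)\big)\big(1+\|u-\theta_s\|\big). \tag{2}
$$

For a quadratic cost with Hessian $H_t$, one can take $\dot P=\|\dot H_t\|+L\|\dot\theta_t\|$. We denote by $M(T)$ the total variation of $m$ on $[0,T]$. No bound is placed on the speed of $m$.

Assumption 1 implies that $\nabla\phi_t(\theta_t)=0$ and
$$
\begin{aligned}
\|u-\theta_t\|&\leq\|\nabla\phi_t(u)\|\leq L\|u-\theta_t\|,\\
\tfrac12\|u-\theta_t\|^2&\leq\phi_t(u)-m_t\leq\tfrac L2\|u-\theta_t\|^2 .
\end{aligned}\tag{3}
$$
Thus $\theta_t$ is the unique minimizer. Let $s\leq t$ and $p=P(t)-P(s)$. Taking $u=\theta_s$ in (2) gives
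$$
\|\theta_t-\theta_s\|\leq p\leq v(t-s). \tag{4}
$$
Integrating (2) along the segment from $\theta_s$ to $u$, with $d=\|u-\theta_s\|$, and using (3) and (4) gives
$$
|\phi_t(u)-\phi_s(u)|\leq|m_t-m_s|+\tfrac L2p^2+p\,d(1+d). \tag{5}
$$
In particular, $\phi_t(u)$ is jointly continuous in $(t,u)$.

### C. Controllers, Events, and Excitation

A controller applies $u(t)$ and measures $\phi_t(u(t))$. Its *tracking error* is $e(t):=\|u(t)-\theta_t\|$. Our lower bounds allow exact measurements and unlimited memory and computation.

**Definition 1.** A *controller* consists of a random seed and a rule that assigns an input $u$ to each seed and admissible path. The rule is causal: if $\phi$ produces $u$, and $\phi'_t(u(t))=\phi_t(u(t))$ for all $t\leq T$, then $\phi'$ produces the same input on $[0,T]$ under the same seed. The controller is *deterministic* if the seed is constant.

We take the rule to be jointly measurable in the seed and in any finitely many parameters of the path. The path is always fixed independently of the seed.

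An *event* is any change of the plant input, including a change made for probing. If $u$ is right-continuous and piecewise constant, $N(T)$ is the number of events in $(0,T]$. Otherwise, as with a sinusoidal dither, $N(T)=\infty$.

**Definition 2.** A controller has *budget* $(r,\sigma)$, where $r\geq0$ and $\sigma>0$, if there is a finite $K$ such that, for all admissible paths and all $T$,
$$
\mathbb E\,N(T)\leq rT+\frac{M(T)}{\sigma}+K\big(1+\|\theta_0\|+P(T)\big). \tag{6}
$$

The first term counts events caused by the passage of time. The second counts false alarms, caused by changes in the level of the cost. Purely event-triggered operation corresponds to $r=0$.

**Definition 3.** An input is *persistently exciting after $T$ with window $W$* if, for every $s\geq T$, the set $u([s,s+W])$ lies in no affine hyperplane.

## III. BLIND SETS OF TIME-VARYING COSTS

In this section we study the inputs at which a resting controller can be misled. Given $a,\eta>0$, the *blind set* $\mathcal B_t(a,\eta)$ consists of the points $u$ for which there is a time $s\in[0,t]$ with
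$$
\|u-\theta_s\|\leq a,\qquad |\phi_{s'}(u)-\phi_{s''}(u)|\leq\eta\quad\text{for all } s',s''\in[s,t]. \tag{7}
$$
Such a point was once nearly optimal, and its cost has hardly changed since.

A single tilt that moves the minimizer by a distance $D\gg a$ leaves a blind slab of radius about $a$ and thickness about $\eta/D$. The next theorem shows that no history of costs can exceed this volume by more than a constant factor.

**Theorem 1.** There is a constant $C_0=C_0(n,L)$ such that, for every admissible path, every $t\geq0$, every $0<\eta\leq a^2$, and every $D\geq625L^2a$,
$$
\operatorname{vol}\{u\in\mathcal B_t(a,\eta):\ \|u-\theta_t\|\geq D\}\leq C_0\,\frac{a^{n-1}\eta}{D}. \tag{8}
$$

*Proof.* Put $\gamma=(25L)^{-2}$ and $b=a/\gamma$, so that $D\geq b$. We organize the blind set into a tree and show that a point at depth $k$ lies in $k$ thin, mutually transversal layers.

*Step 1: The tree.* The pairs $(u,s)$ satisfying (7) form a compact set, so $\mathcal B_t:=\mathcal B_t(a,\eta)$ is compact. For a nonempty compact $S\subset\mathcal B_t$, choose a pair $(z,s)$ satisfying (7) with $z\in S$ and $s$ as large as possible. Call it the *anchor* of $S$. By maximality, the cost at every point of $S$ varies by at most $\eta$ during $[s,t]$.

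The root of the tree is $S_0=\mathcal B_t$, to which we assign the anchor $(z_0,s_0)=(\theta_t,t)$. The children of a node $S$ with anchor point $z$ are formed as follows. For each $d\in\{b,2b,4b,\dots\}$, cover
$$
S\cap\{u:\ d\leq\|u-z\|\leq2d\}
$$
by at most $Q=Q(n,L)$ nonempty compact subsets of diameter at most $\gamma d$. Each of these subsets is a child of *scale* $d$.

The *core* of a node is its intersection with the closed ball of radius $b$ about its anchor point. Every point of a node lies in its core or in one of its children. A non-root node of scale $d$ contains its anchor point, so its children have scales at most $\gamma d$. All scales are at least $b$, so every branch ends.

It follows that each point of the set in (8) lies in the core of a non-root node whose branch begins with a scale of at least $D/2$.

*Step 2: Transversality.* Fix a branch $S_1\supset\dots\supset S_k$, with scales $d_i$ and anchors $(z_i,s_i)$. Then
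$$
s_k\leq\dots\leq s_1\leq s_0,\qquad d_{i+1}\leq\gamma d_i,\qquad a\leq\gamma d_i .
$$
Define $\psi_i=\phi_{s_{i-1}}-\phi_{s_i}$. Its gradient is $2L$-Lipschitz, and
$$
|\psi_i|\leq\eta\quad\text{on }S_i. \tag{9}
$$
Write $z=z_k$ and $z-z_{i-1}=\ell_iw_i$, where $\|w_i\|=1$ and $d_i\leq\ell_i\leq2d_i$. Let $\mathbb B$ be the closed ball about $z$ of radius $\min\{b,\gamma d_k\}$, which contains the core of $S_k$. We claim that, for $u\in\mathbb B$, the matrix $J_{ij}(u)=\langle\nabla\psi_i(u),w_j\rangle$ satisfies
$$
J_{ii}\geq d_i/2,\qquad |J_{ij}|\leq3L\min\{d_i,d_j\}. \tag{10}
$$

First, $\|u-\theta_{s_i}\|\leq\|u-z\|+\|z-z_i\|+a\leq3\gamma d_i$, so $\|\nabla\phi_{s_i}(u)\|\leq3L\gamma d_i$.

Second, $u$ is within $2\gamma d_i$ of the point $\theta_{s_{i-1}}+\ell_iw_i$. At that point, by (1), the gradient of $\phi_{s_{i-1}}$ has norm at most $2Ld_i$ and has inner product at least $d_i$ with $w_i$. Therefore
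$$
J_{ii}(u)\geq(1-5L\gamma)d_i,\qquad\|\nabla\psi_i(u)\|\leq(2+5\gamma)Ld_i .
$$
This proves (10) for $j\leq i$.

For $j>i$, both $z$ and $z_{j-1}=z-\ell_jw_j$ belong to $S_i$. Taylor's formula and (9) give
$$
|J_{ij}(z)|\leq L\ell_j+2\eta/\ell_j\leq(2L+2\gamma^2)d_j .
$$
Passing from $z$ to $u$ adds at most $2L\gamma d_j$. This completes the proof of (10).

*Step 3: Volume of a core.* Let $J$ be any matrix satisfying (10). The matrix with entries $J_{ij}/\sqrt{d_id_j}$ has diagonal entries at least $1/2$. In each of its rows, the absolute values of the other entries sum to at most
$$
6L\sum_{l\geq1}(25L)^{-l}\leq\tfrac14 .
$$
By Gershgorin's theorem, $|\det J|\geq\prod_{i=1}^k(d_i/4)$. In particular, $w_1,\dots,w_k$ are linearly independent, so $k\leq n$.

Let $V$ be their span, and consider $\Psi=(\psi_1,\dots,\psi_k)$ on a slice of $\mathbb B$ parallel to $V$. The average of $J(u)$ over any segment in the slice satisfies (10), and is therefore invertible. Hence $\Psi$ is injective on the slice. Since the $w_j$ are unit vectors, Hadamard's inequality shows that the Jacobian determinant of $\Psi$ in orthonormal coordinates has modulus at least $|\det J(u)|$.

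By (9), $\Psi$ maps the core into $[-\eta,\eta]^k$. By the change-of-variables formula, each slice of the core has $k$-dimensional measure at most $\prod_i(8\eta/d_i)$. Integrating over $V^\perp$ gives
$$
\operatorname{vol}(\text{core of }S_k)\leq(2b)^{n-k}\prod_{i=1}^k\frac{8\eta}{d_i}=(2b)^n\prod_{i=1}^k\frac{4\eta}{b\,d_i}. \tag{11}
$$

*Step 4: Summation.* Give a node of scale $d$ the weight $4\eta/(bd)$. The children of any node have total weight at most $8Q\eta/b^2\leq Q$. The children of the root with scale at least $D/2$ have total weight at most $16Q\eta/(bD)$. Summing (11) over the depths $k=1,\dots,n$ bounds the volume in (8) by
$$
16\,n\,Q^n(2b)^n\frac{\eta}{bD}.
$$
Since $b=625L^2a$, the theorem follows. $\square$

**Remark 1.** Two $\mathcal C^1$ functions have equal gradients almost everywhere on the set where their values agree. Theorem 1 is a quantitative form of this classical fact that holds for a whole history of functions at once. The bound depends neither on $t$ nor on the length or range of the minimizer's trajectory.

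## IV. EVENT-TRIGGERED EXTREMUM SEEKING

We first use Theorem 1 to design a controller, and then show that its guarantee cannot be improved in order.

### A. Event-Triggered ES based on a Random Grid

The controller has four parameters: a mesh $h$, a threshold $\rho$, a dwell time $\Delta$, and a maximal resting time $T_w\in(0,\infty]$. The choice $T_w=\infty$ gives purely event-triggered operation. Define
$$
\beta=nLh,\qquad a=200L^3\beta,\qquad\varepsilon=2500L^2a,
$$
so that $\beta$, $a$ and $\varepsilon$ are fixed multiples of $h$. We have not tried to optimize these multiples. We require
$$
\varepsilon\leq1,\qquad0<\rho\leq h^2,\qquad0<(n+1)\Delta\leq\frac{h}{8v}. \tag{12}
$$
The measured output is
$$
y(t)=\phi_t(u(t))+\nu(t),\qquad|\nu(t)|\leq\rho .
$$
The noise $\nu$ is right-continuous with left limits. It may depend on the seed, and hence on the input.

The seed is a single vector $\xi$, uniformly distributed on $[0,h)^n$. It defines the grid $\Lambda=\xi+h\mathbb Z^n$ and is never redrawn.

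The state consists of a set-point $x\in\Lambda$, the input $u$, a gradient estimate $g$, a stored output $\hat y$, a timer $\tau$, and a mode $q\in\{0,\dots,n+1\}$. Initially $x=u=\xi$, $q=1$ and $\tau=0$. During flows, $\dot\tau=1$ and all other states are constant. Each of the following jumps occurs as soon as it is enabled and resets $\tau$ to zero. We write $y^-$ and $y^+$ for the output just before and just after the jump.

- **Probe** ($q=i\in\{1,\dots,n\}$ and $\tau=\Delta$). Set $u_i^+=u_i+h$, $g_i^+=(y^+-y^-)/h$ and $q^+=i+1$.
- **Step** ($q=n+1$, $\tau=\Delta$ and $\|g\|>128L^3\beta$). Set $x^+=u^+$ to a point of $\Lambda$ nearest to $x-16L\beta\,g/\|g\|$, and set $q^+=1$.
- **Stop** ($q=n+1$, $\tau=\Delta$ and $\|g\|\leq128L^3\beta$). Set $u^+=x$, $\hat y^+=y^+$ and $q^+=0$.
- **Wake** ($q=0$, and either $|y-\hat y|\geq3\rho$ or $\tau=T_w$). Set $q^+=1$.

Time is thus divided into half-open intervals of two kinds. A *sweep* lasts $(n+1)\Delta$, begins with $u=x$, and ends with a step or a stop. A *rest* runs from a stop to the next wake, and during it $u=x$.

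The following theorem is our main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, let the path be fixed independently of $\xi$, and let the parameters satisfy (12). Put $T_0=(n+1)\Delta\,(2+\|\theta_0\|/\beta)$. There is a constant $C_1=C_1(n,L)$ such that the following properties hold.

**(a)** *Completeness and dwell time:* For every $\xi$, the solution exists for all $t\geq0$, and consecutive events are at least $\Delta$ apart.

**(b)** *Number of events:* For every $\xi$ and $T$,
$$
N(T)\leq(n+1)\Big(\frac T{T_w}+\frac{M(T)}\rho\Big)+C_1\Big(1+\frac{\|\theta_0\|}\varepsilon+\frac{\varepsilon P(T)}\rho\Big).
$$

**(c)** *Worst-case error:* For every $\xi$ and $t\geq T_0$,
$$
e(t)\leq\varepsilon+\min\Big\{vT_w,\ \sup_{s,s'}\|\theta_s-\theta_{s'}\|\Big\}.
$$

**(d)** *Tracking:* For every $t\geq T_0$ and $D\geq\varepsilon$, and for every $T_w$ including $T_w=\infty$,
$$
\mathbb P\big(e(t)\geq D\big)\leq C_1\frac{\rho}{\varepsilon D}. \tag{13}
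$$

The proof begins with the analysis of one sweep.

**Lemma 1.** Consider a sweep that starts at time $t_0$ with error $e_0=e(t_0)$. During the sweep, $|e(t)-e_0|\leq2\beta$. If it ends with a stop, the error after the stop is at most $a$. If it ends with a step, the error after the step is at most $e_0-\beta$.

*Proof.* During the sweep, $\|u-x\|\leq\sqrt n\,h\leq\beta$, and $P$ increases by at most $h/8$. With (4), this gives the first claim.

By the mean value theorem, $g_i$ equals the $i$th partial derivative of the current cost at a point within $\sqrt n\,h$ of $x$, up to a noise error of at most $2\rho/h\leq2h$. By (1) and (2),
$$
\|g-\nabla\phi_{t_0}(x)\|\leq\sqrt n\Big(2h+L\sqrt n\,h+\frac h8(1+e_0)\Big)\leq4\beta+\frac{e_0}4 . \tag{14}
$$

Suppose that $\|g\|\leq128L^3\beta$. Then (3) and (14) give $e_0\leq176L^3\beta$, and the error after the stop is at most $e_0+h/8\leq a$.

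Suppose instead that $\|g\|>128L^3\beta$. Since $\|g\|\leq(L+\frac14)e_0+4\beta$, we have $e_0\geq64L^2\beta$. The right side of (14) is then at most $e_0/2$, so $\langle g,x-\theta_{t_0}\rangle\geq e_0^2/2$ and $\|g\|\leq2Le_0$. Hence
$$
\Big\|x-16L\beta\frac g{\|g\|}-\theta_{t_0}\Big\|^2\leq e_0^2-8\beta e_0+256L^2\beta^2\leq(e_0-2\beta)^2 .
$$
Rounding to the grid adds at most $\beta/2$ to the error, and the drift adds at most $\beta/8$. $\square$

*Proof of Theorem 2.* **(a)** Every event occurs at $\tau=\Delta$ within a sweep. Sweeps have a fixed positive length, and any two rests are separated by a sweep. This proves (a).

**(b)** At most $T/T_w$ rests are ended by the timer in $[0,T]$. Consider a rest $[t_1,t_2)$ that is ended by the threshold, and let $p=P(t_2)-P(t_1)$. Then $|\phi_{t_2}(x)-\phi_{t_1}(x)|\geq\rho$, and $\|x-\theta_{t_1}\|\leq a\leq1$. We claim that
$$
\rho\leq M(t_2)-M(t_1)+3La\,p .
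$$
For $p\leq a$ this follows from (5), and for $p>a$ it follows from $\rho\leq a^2$. Hence at most $(M(T)+3LaP(T))/\rho$ rests end in this way.

A sweep that ends with a step lowers the error by at least $\beta$. Over any other sweep, or over a rest, the error grows by at most the increment of $P$. Since $e(0)\leq\|\theta_0\|+\beta$, there are at most $1+(\|\theta_0\|+P(T))/\beta$ steps in $[0,T]$.

The number of stops exceeds the number of completed rests by at most one. At most one sweep is unfinished at time $T$, and each sweep has at most $n+1$ events. Adding these counts and using $1/\beta\leq\varepsilon/\rho$ gives (b).

**(c)** By Lemma 1, the first rest begins no later than $T_0$. Suppose that $[s,t]$ meets no rest. Then at least $(t-s)/((n+1)\Delta)-1$ sweeps end with a step in $(s,t]$. Since $\beta/((n+1)\Delta)\geq8v$, Lemma 1 gives
$$
e(t)\leq e(s)+5\beta-8v(t-s). \tag{15}
$$

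Now fix $t\geq T_0$, and consider the last rest that begins at or before $t$. Let $t_1$ be its start, let $t_2$ be the smaller of its end and $t$, and let $x$ be its input. Put $H=\|x-\theta_{t_2}\|$. If $t_2=t$, then $e(t)=H$. Otherwise (15) applies on $[t_2,t]$. In both cases,
$$
e(t)\leq H+5\beta-8v(t-t_2),\qquad H\leq a+\|\theta_{t_2}-\theta_{t_1}\|. \tag{16}
$$
Since $t_2-t_1\leq T_w$ and $a+5\beta\leq\varepsilon$, this proves (c).

**(d)** The times $t_1$ and $t_2$ depend on the seed. To use Theorem 1, we replace them by times from a fixed list. For $j\geq0$, define
$$
R_j=2^jD/4,\qquad t^j=t-R_j/v,\qquad Z_j=\{u\in\mathcal B_{t^j}(a,8\rho):\ \|u-\theta_{t^j}\|\geq R_j\},
$$
with $Z_j=\emptyset$ if $t^j<0$. These sets depend neither on $\xi$ nor on $\nu$. We show that $e(t)\geq D$ implies that $\Lambda$ meets some $Z_j$.

Suppose that $e(t)\geq D$. By (16), $H\geq D/2\geq2a$ and $t-t_2\leq H/(8v)$. Let $j$ be the largest index with $R_j\leq H/2$. Then $R_j>H/4$, so $t^j<t_2$. Moreover, by (4) and (16),
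$$
t_2-t^j\leq\frac H{2v}\leq\frac{H-a}v\leq t_2-t_1 .
$$
Thus $t^j\in[t_1,t_2)$, and $\|x-\theta_{t^j}\|\geq H/2\geq R_j$. Throughout $[t_1,t^j]$ we have $|y-\hat y|<3\rho$, so the cost at $x$ stays within $4\rho$ of $\hat y$. Since $\|x-\theta_{t_1}\|\leq a$, we conclude that $x\in\Lambda\cap Z_j$.

For any fixed measurable set $Z$, the expected number of points in $\Lambda\cap Z$ is $\operatorname{vol}(Z)/h^n$. Theorem 1 applies because $8\rho\leq a^2$ and $R_j\geq\varepsilon/4=625L^2a$. Therefore
$$
\mathbb P(e(t)\geq D)\leq\sum_{j\geq0}\frac{8C_0a^{n-1}\rho}{h^nR_j}=\frac{64C_0a^{n-1}}{h^n}\,\frac\rho D .
$$
Since $a$ and $\varepsilon$ are fixed multiples of $h$, this is (13). $\square$

**Remark 2.** Let $T_w=\infty$. If $P$ and $M$ are bounded, the input changes only finitely often. If the cost is constant, then for every seed and every initial error the input comes to rest within $\varepsilon$ of the minimizer by time $T_0$. The parameters do not depend on the initial error, in contrast with the semi-global tuning in [11].

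The bound (13) concerns each time separately. With exact measurements, a decreasing threshold gives a guarantee for all times at once.

**Corollary 1.** In the setting of Theorem 2, let $\nu=0$ and $T_w=\infty$. In a rest that is preceded by $k$ steps in total, replace $\rho$ by $\rho/(k+1)^2$. Then (a) still holds, the number of events is finite whenever $P$ and $M$ are bounded, and
$$
\mathbb P\big(e(t)\leq8\varepsilon\ \text{ for all }t\geq T_0\big)\geq1-3C_1\rho/\varepsilon^2 .
$$

*Proof.* The proof of (a) and the bound on the number of steps are unchanged. If $P$ is bounded, the threshold is therefore bounded below, and the count in (b) applies.

Let $s_0=T_0$. Let $s_{j+1}$ be the first time after $s_j$ at which $\|\theta_t-\theta_{s_j}\|=3\varepsilon$, or $\infty$ if there is no such time. These times do not depend on $\xi$, and they are at least $3\varepsilon/v$ apart.

Suppose that $j\geq1$ is the first index with $e(s_j)\geq\varepsilon$. For each $1\leq i<j$, the input moved by more than $\varepsilon>2\beta$ between $s_{i-1}$ and $s_i$, which requires a step. So at least $j-1$ steps occurred by time $s_{j-1}$. Also, $[s_{j-1},s_j]$ meets a rest, since otherwise (15) would give $e(s_j)<0$. Hence the last rest that begins by time $s_j$ uses a threshold of at most $\rho/j^2$.

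By the proof of (d), this case has probability at most $C_1\rho/(j^2\varepsilon^2)$. Adding the case $j=0$ and summing, we find that $e(s_j)<\varepsilon$ for all finite $s_j$ with probability at least $1-3C_1\rho/\varepsilon^2$.

Assume that this occurs. On $[s_j,s_{j+1})$ the minimizer stays in a ball of diameter $6\varepsilon$. The error is below $\varepsilon$ at $s_j$ and at the start of every rest. It is therefore at most $7\varepsilon$ during rests, and by (15) at most $7\varepsilon+5\beta\leq8\varepsilon$ during sweeps. $\square$

### B. Limits of Deterministic and Randomized ES

The converse theorems use exact measurements and only the simplest costs. Let $\mathcal Q(R)$ be the set of paths
$$
\phi_t(u)=\tfrac12\|u-\theta_t\|^2+m_t,
$$
where $\theta$ is $v$-Lipschitz, $\theta_0=0$, $\|\theta_t\|\leq R$, and $m$ is locally Lipschitz. These paths are admissible, with $P$ the arc length of $\theta$. Such a path is *parked after $T$* if $\theta_t=0$ and $m_t$ is constant for $t\geq T$.

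**Theorem 3.** Suppose that a deterministic controller achieves $\limsup_{t\to\infty}e(t)<\varepsilon$ on every path in $\mathcal Q(\varepsilon)$. Then there is a path in $\mathcal Q(\varepsilon)$, parked after some $T$, on which the input is persistently exciting after $T$ with window $\varepsilon/v$. If the controller has budget $(r,\sigma)$, then $r\geq nv/\varepsilon$, whatever the value of $\sigma$.

*Proof.* Suppose that no such path exists. Take any path parked after a time $T$. Then there are $s\geq T$, a unit vector $w$ and a number $\alpha$ such that $\langle w,u(t)\rangle=\alpha$ on $[s,s+\varepsilon/v]$. On this window, consider the two costs
$$
\phi_t^\pm(u)=\phi_s(u)\mp v(t-s)\big(\langle w,u\rangle-\alpha\big).
$$
Both agree with the original cost along the input, so by causality both produce that same input. Their minimizers at the end of the window are $\pm\varepsilon w$. For one of the two signs, the error at that time is at least $\varepsilon$.

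Keep this sign, return the minimizer to the origin at speed $v$, and park the path again. Repeating the construction gives a path in $\mathcal Q(\varepsilon)$ with $\limsup e(t)\geq\varepsilon$, a contradiction.

Finally, a persistently exciting input takes at least $n+1$ values in every window, and so has at least $n$ events per window. On a parked path $P$ and $M$ are bounded, so (6) gives $r\geq nv/\varepsilon$. $\square$

The next theorem, our second main result, applies to all randomized controllers.

**Theorem 4.** Let a controller have budget $(r,\sigma)$, and let $0<\varepsilon<D\leq v/(8r)$. There is a path in $\mathcal Q(D)$ on which
$$
\limsup_{t\to\infty}\mathbb P\big(e(t)>\varepsilon\big)\geq\frac14
\quad\text{or}\quad
\limsup_{t\to\infty}\mathbb P\big(e(t)\geq D-\varepsilon\big)\geq\frac{\sigma}{4\sigma+32\varepsilon D}. \tag{17}
$$

*Proof.* Suppose that the path has been defined up to a time $T$, with $\theta_T=0$. We extend it so that one of the two probability bounds holds at some time not earlier than $T$, and so that the minimizer is again at the origin.

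Append $k$ windows of length $W=D/v$. In each of them, keep $\theta=0$ and let $m$ change linearly by an independent amount $\zeta$, uniform on $[-\sigma/8,\sigma/8]$. By (6), the expected number of events is at most a constant independent of $k$, plus $k(rW+1/8)\leq k/4$. For large $k$, some window $(s,s+W]$ therefore contains no event with probability at least $1/2$.

Let $\omega$ collect the seed and the increments of the earlier windows. By causality, $U=u(s)$ depends only on $\omega$. Let $A(\omega)\subset[-\sigma/8,\sigma/8]$ be the set of increments $\zeta$ in the selected window for which the input remains at $U$. Its Lebesgue measure satisfies $\mathbb E|A(\omega)|\geq\sigma/8$.

*Case 1:* $\mathbb P(\|U\|>\varepsilon)\geq1/4$. By averaging, we can fix the earlier increments so that the same inequality holds over the seed alone. Since $\theta_s=0$, the first bound holds at time $s$.

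*Case 2:* $\mathbb P(\|U\|>\varepsilon)<1/4$. Since $|A(\omega)|\leq\sigma/4$, we have
$$
\mathbb E\big[\,|A(\omega)|\,\mathbf 1_{\{\|U\|\leq\varepsilon\}}\big]\geq\sigma/16 .
$$
Replace the cost on the selected window by
$$
\phi_t(u)=\phi_s(u)+\frac{t-s}W\,(\chi-Du_1),
$$
where $\chi$ is independent of $\omega$ and uniform on $I=[-\sigma/8-\varepsilon D,\ \sigma/8+\varepsilon D]$. The minimizer now moves a distance $D$ along the first axis at speed $v$.

At the input $U$, this cost gives the same output as the original cost with increment $\zeta=\chi-DU_1$. If $\|U\|\leq\varepsilon$, the set $DU_1+A(\omega)$ is contained in $I$. Whenever $\chi$ falls in this set, the input stays at $U$, and $e(s+W)\geq D-\varepsilon$. This happens with probability at least
$$
\frac{\sigma/16}{|I|}=\frac{\sigma}{4\sigma+32\varepsilon D}.
$$
By averaging, fix $\chi$ and the earlier increments so that this bound holds over the seed alone. Then return the minimizer to the origin.

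In either case, hold the cost constant for one unit of time and repeat. By causality, later extensions do not affect earlier errors. One of the two cases occurs infinitely often, which proves (17). $\square$

For $D\geq2\varepsilon$ and $\sigma\leq\varepsilon D$, the second bound in (17) gives an error of at least $D/2$ with probability at least $\sigma/(36\varepsilon D)$. The controller of Theorem 2 with $T_w=\infty$ has budget $(0,\rho/(n+1))$. Hence the dependence of (13) on each of $\rho$, $\varepsilon$ and $D$ is optimal.

We now state the resulting trade-off, for exact measurements and controllers with budget $(r,\sigma)$. We use two measures of accuracy.

- $\varepsilon^*(\delta)$ is the infimum of all $\varepsilon$ for which some controller achieves $\limsup_t\mathbb P(e(t)>\varepsilon)\leq\delta$ on every admissible path.
- $J^*(R)$ is the infimum over controllers of the supremum of $\limsup_t\mathbb E\,e(t)^2$ over admissible paths with $\sup_t\|\theta_t\|\leq R$. By (3), it has the same order as the best expected excess cost.

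**Corollary 2.** Let $0<\delta\leq1/8$, $0<R<\infty$ and $\bar R=\min\{R,v/r\}$. The optimal accuracies have the following orders.

| | Deterministic controllers | Randomized controllers |
|---|---|---|
| $\varepsilon^*(\delta)$ | $v/r$ | $\min\{v/r,\ \sqrt{\sigma/\delta}\}$ |
| $J^*(R)$ | $\bar R^2$ | $\min\{\bar R^2,\ (\sigma\bar R)^{2/3}\}$ |

Precisely, each quantity is at least $c$ times its entry. It is at most $C$ times its entry whenever that entry is at most $c$.

*Proof. Lower bounds.* The deterministic bounds follow from Theorem 3, applied for $J^*$ with $\varepsilon=\min\{R,nv/(2r)\}$.

Suppose that a randomized controller achieves accuracy $\varepsilon$ at level $\delta$, and that $3\varepsilon\leq v/(8r)$. Theorem 4 with $D=3\varepsilon$ gives $\sigma/(4\sigma+96\varepsilon^2)\leq\delta$, and hence $\varepsilon^2\geq\sigma/(192\delta)$.

For $J^*$, apply Theorem 4 with $D=\bar R/8$ and $\varepsilon=\frac12\min\{D,(\sigma D)^{1/3}\}$. This gives
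$$
J^*(R)\geq\min\Big\{\frac{\varepsilon^2}4,\ \frac{D^2}4\cdot\frac\sigma{4\sigma+32\varepsilon D}\Big\}\geq\frac{\varepsilon^2}{32}.
$$

*Upper bounds.* The smallness of the entry ensures that $\varepsilon\leq1$ in (12) for each choice below.

Fix $\xi=0$, and take $\Delta=T_w=1/r$, $h=8(n+1)v/r$ and $\rho=h^2$. By (a), this deterministic controller meets the budget. By (c), its error is eventually at most $Cv/r$. The constant input $u=0$ has error at most $R$ when $\|\theta_t\|\leq R$. These two controllers give the deterministic entries and the first term of each minimum.

Next take $T_w=\infty$, $\rho=(n+1)\sigma$ and $h=C\sqrt{\sigma/\delta}$, with $C$ large. Property (b) gives the budget, and (d) gives $\mathbb P(e(t)\geq\varepsilon)\leq\delta$ for $t\geq T_0$.

Finally, suppose that $\sigma<\bar R^2$. Take $T_w=(n+1)/r$, $\rho=(n+1)\sigma$ and $h=\sqrt{n+1}\,(\sigma\bar R)^{1/3}$. Then $\rho\leq h^2$, and (b) gives the budget. For $t\geq T_0$, (c) gives $e(t)\leq\varepsilon+(n+1)\bar R$. Integrating (13) yields
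$$
\mathbb E\,e(t)^2\leq\varepsilon^2+\int_\varepsilon^{\varepsilon+(n+1)\bar R}2D\,\frac{C_1\rho}{\varepsilon D}\,dD\leq C(\sigma\bar R)^{2/3}.\qquad\square
$$

The deterministic column does not contain $\sigma$. In the worst case, reacting to output changes does not improve the order of a deterministic controller's accuracy, however sensitive the trigger. A randomized controller can achieve any positive accuracy, at any confidence below one, with $r=0$.

## V. EXAMPLES

The following examples explain why the seed is drawn only once, compare the design with permanent dithering, and show the role of smoothness.

**Example 1 (fresh randomness can fail).** Let $n=1$ and $\phi_t(u)=\frac12u^2-\theta_tu$, where $\theta$ is a triangular wave of speed $v$ between $-R$ and $R$. Let $\varepsilon\leq R$ and $\rho\leq\varepsilon^2/4$.

Consider an idealized rule that is told $\theta_t$ at each reset. At time zero, and whenever the output has moved by $\rho$ since the last reset, it sets the input to $\theta_t$ plus a fresh offset, uniform on $[-\varepsilon,\varepsilon]$.

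A held input $U$ is reset once $\theta$ has been displaced by $\rho/|U|$. It is therefore always reset if $|U|\geq\rho/R$, and never reset if $|U|<\rho/(2R)$. Resets are at least $\rho/(2Rv)$ apart.

Each draw has $|U|\geq\varepsilon/2$ with conditional probability at least $1/2$. In that case $\theta$ is displaced by at most $\varepsilon/2$ before the next reset. A run of $k=\lceil8R^2/\rho\rceil$ such draws spans a full period, so one of them is made while $|\theta|\leq\varepsilon/2$. A draw made at such a time lands in $|U|<\rho/(2R)$ with probability $\rho/(2R\varepsilon)$.

From any reset, the input is thus trapped within $k$ draws with conditional probability at least $2^{-k}\rho/(2R\varepsilon)$. Almost surely there are only finitely many resets. The final input satisfies $|U|<\rho/R$, and the error exceeds $R-\rho/R$ at every later turning point. With a fixed grid, by contrast, further periods bring no further chances of having a grid point near the origin.

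**Example 2 (comparison with a permanent dither).** For $L\geq3$, the two constant costs
$$
\phi^\pm(u)=\|u\|^2\pm\rho\sin(u_1/\sqrt\rho)
$$
are admissible, and their minimizers are more than $0.8\sqrt\rho$ apart. Noise bounded by $\rho$ can make both outputs equal to $\|u\|^2$. At each time, any controller therefore has an error of at least $0.4\sqrt\rho$ with probability at least $1/2$ on one of the two costs. This includes controllers that dither permanently.

For small $\rho/\delta$, Theorem 2 with $h=C\sqrt{\rho/\delta}$ and $T_w=\infty$ gives an error of at most a constant times $\sqrt{\rho/\delta}$, with probability $1-\delta$ at each time after the transient. At a fixed confidence level, giving up the permanent dither thus costs only a constant factor in accuracy.

**Example 3 (smoothness matters).** Let $n=1$, and consider the strongly convex but nonsmooth costs
$$
\tfrac12u^2+\max\{u,\,-u-2\lambda\},\qquad0\leq\lambda<1 .
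$$
As $\lambda$ grows from zero, the minimizer moves to $-\lambda$, while the cost is unchanged on $u\geq0$. The mirror-image drift leaves the cost unchanged on $u\leq0$. Whatever the distribution of a resting input, one of these two drifts is invisible to it with probability at least $1/2$.

## VI. CONCLUSION

For smooth static maps that satisfy a secant inequality and drift at bounded speed, tracking requires persistent excitation if the controller is deterministic. It does not if the controller makes one random choice that is independent of the drift. The reason is geometric: the blind spots of an entire history of costs have, up to a constant, the volume left by a single tilt. Together with the converse theorems, this determines how small tracking errors scale with time-driven and variation-driven events.

Our bounds are sharp only for fixed $n$ and $L$, and we do not know whether a guarantee that is uniform in time can have constants polynomial in $n$. Dynamic plants and unbounded stochastic noise are not treated here.
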